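# A jump in the worst-case complexity of an over-relaxed Hager–Zhang projection scheme at the parameter one quarter

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the worst-case iteration count of the accelerated Hager–Zhang type projection scheme of Halilu et al. for $L$-Lipschitz monotone equations with a convex constraint. Fix the parameters of the scheme, with relaxation factor in $(1,2)$. Let $R$ bound the initial distance to a solution, let $\varepsilon$ be the residual tolerance, and let $L$ and $LR/\varepsilon$ be large. The count has exact order $L^{14/3}R^2/\varepsilon^2$ for every Hager–Zhang parameter $\gamma>\frac14$. It has exact order $L^{6}R^2/\varepsilon^2$ for $\gamma=\frac14$, and also for $0<\gamma<\frac14$ when non-descent directions are restarted or reversed. Thus the restriction $\gamma>\frac14$ can be removed without losing convergence, but the worst-case cost rises by a factor of order $L^{4/3}$. The upper bounds hold in every dimension and for all relaxation factors in $(0,2)$. The lower bounds come from constrained problems in dimensions three and five on which every search direction is a descent direction.

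**Keywords:** nonlinear monotone equations; convex constraint; conjugate gradient method; projection method; iteration complexity; lower bound

**Mathematics Subject Classification:** 65K05, 90C30, 90C60

## 1. Introduction

A constrained system of monotone equations has the form

$$F(\bar a)=0,\qquad \bar a\in\mathcal B, \tag{1.1}$$

where $\mathcal B\subseteq\mathbb R^n$ is closed and convex. We assume that (1.1) is solvable and that

$$(F(a)-F(b))^T(a-b)\ge0,\qquad \|F(a)-F(b)\|\le L\|a-b\|,\qquad \forall a,b\in\mathbb R^n. \tag{1.2}$$

Many derivative-free methods for (1.1) combine the hyperplane projection of Solodov and Svaiter [1] with the conjugate gradient direction of Hager and Zhang (HZ) [2, 3]. Xiao and Zhu [4] and Liu and Li [5] applied such methods to compressed sensing, and Waziri et al. [6] studied adaptive choices of the HZ parameter. The usual sufficient descent estimate requires this parameter to exceed $\frac14$.

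Ahmed et al. [7] and Halilu et al. [8] sought to relax this requirement. The scheme NHZIS of [8] has two parameters, $\theta_k$ and $\gamma$, and its descent estimate holds for every $\theta_k>0$. However, $\theta_k$ multiplies the whole direction. The role of the HZ parameter passes to $\gamma$, which is confined to $(\frac14,2)$. The convergence theorem of [8] gives $\liminf\|F(a_k)\|=0$ without a rate.

Rates are available from general frameworks. Ou and Li [9] gave a unified analysis of bounded sufficient descent directions; see also [10]. Recently, Kimiaei et al. [11] proved an $O(\varepsilon^{-2})$ bound for conjugate gradient type directions, including HZ directions, after enforcing an angle condition and a scaling rule. These are upper bounds under uniform descent conditions. They do not determine the true dependence on $L$ for NHZIS, or the effect of reaching $\gamma=\frac14$.

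We answer both questions. Let $N(L,R,\varepsilon)$ be the supremum of the stopping index of the scheme over all problems (1.1)–(1.2) and all $a_0\in\mathcal B$ within distance $R$ of a solution. For fixed parameters, relaxation factor in $(1,2)$, and large $L$ and $LR/\varepsilon$, we prove that

$$N(L,R,\varepsilon)\asymp\begin{cases}L^{14/3}R^2/\varepsilon^2,&\gamma>\frac14,\\[2pt] L^{6}R^2/\varepsilon^2,&0<\gamma\le\frac14.\end{cases} \tag{1.3}$$

For $\gamma<\frac14$, non-descent directions are restarted or reversed. The first line covers the values used in the experiments of [8], namely $\gamma=1.001$ with relaxation factor $1.6$ or $1.7$.

The slow runs consist of short steps almost orthogonal to the residual, like the jamming that Powell [12] described for the Fletcher–Reeves method. The jump has a separate cause. Monotonicity forces nearby, almost collinear secants of small curvature to agree, unless one of them is very short. When $\gamma>\frac14$, the scheme cannot generate such a short secant abruptly. When $\gamma\le\frac14$, it can do so at every second iteration.

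Section 2 recalls the scheme and fixes notation. Section 3 estimates a single iteration. The upper bounds are proved in Section 4, and the matching examples are built in Section 5. Section 6 contains concluding remarks.

## 2. Preliminaries

Write $F_k=F(a_k)$. Given a trial point $\vartheta_k$, put

$$s_k=\vartheta_k-a_k,\qquad y_k=F(\vartheta_k)-F_k,\qquad \bar y_k=y_k+\varsigma s_k,\qquad \Lambda_k=\frac{\|s_k\|\|\bar y_k\|}{s_k^T\bar y_k}.$$

The direction of [8, (3.4) and (3.18)] is

$$d_{k+1}=\theta_{k+1}\left(-F_{k+1}+\left[\frac{F_{k+1}^T\bar y_k}{s_k^T\bar y_k}-\gamma\Lambda_k^2\frac{F_{k+1}^Ts_k}{\|s_k\|^2}\right]s_k\right),\qquad \theta_{k+1}=\frac2{1+\gamma\Lambda_k^2}. \tag{2.1}$$

It is unchanged when $s_k$ and $y_k$ are multiplied by the same nonzero number.

**Algorithm 1** (NHZIS, extended to all $\gamma>0$)

**Step 0:** Choose $a_0\in\mathcal B$, $\varepsilon>0$, $\gamma,\varsigma,\mu,\beta>0$, $\rho\in(0,1)$ and $\phi\in(0,2)$. Put $k=0$ and $d_0=-F_0$.

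**Step 1:** Stop if $\|F_k\|\le\varepsilon$.

**Step 2:** Put $\vartheta_k=a_k+\sigma_kd_k$, where $\sigma_k$ is the largest member of $\{\beta,\beta\rho,\beta\rho^2,\dots\}$ with $-F(\vartheta_k)^Td_k\ge\mu\sigma_k\|d_k\|^2$.

**Step 3:** Stop if $\|F(\vartheta_k)\|\le\varepsilon$. Otherwise put

$$a_{k+1}=P_{\mathcal B}[a_k-\phi\tau_kF(\vartheta_k)],\qquad \tau_k=-F(\vartheta_k)^Ts_k/\|F(\vartheta_k)\|^2.$$

**Step 4:** Compute $d_{k+1}$ by (2.1). *Safeguard:* if $F_{k+1}^Td_{k+1}\ge0$, replace $d_{k+1}$ by $-F_{k+1}$. If the inequality is strict, $-d_{k+1}$ may be used instead.

**Step 5:** Increase $k$ by one and return to Step 1.

Lemma 3.1 shows that the safeguard is never needed when $\gamma\ge\frac14$.

The constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on the original values of $\gamma,\varsigma,\mu,\beta,\rho,\phi$. For $\eta>0$, the substitution

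$$(F,\varepsilon,\varsigma,\mu,\beta)\longmapsto(\eta F,\eta\varepsilon,\eta\varsigma,\eta\mu,\beta/\eta) \tag{2.2}$$

leaves all $a_k$ and $\vartheta_k$ unchanged. In the lemmas and propositions we use the rescaled quantities, so that $\varsigma\asymp\mu\asymp1/\beta\asymp\eta$, and we assume that $\eta$ is small. Until the end of Section 4 we take $\eta=1/L$. Then $F$ is 1-Lipschitz.

Define

$$f_k=\|F_k\|,\quad g_k=\frac{F_k}{f_k},\quad e_k=\frac{s_k}{\|s_k\|},\quad \ell_k=\frac{\|s_k\|}{f_k},\quad c_k=-g_k^Te_k,\quad c_k'=-g_{k+1}^Te_k,$$

$$v_k=\frac{y_k}{\|s_k\|},\quad A_k=e_k^Tv_k,\quad \bar v_k=v_k+\varsigma e_k,\quad m_k=\|\bar v_k\|,\quad \pi_k=\frac{\tau_k\|F(\vartheta_k)\|}{f_k}.$$

Thus $c_k\in(0,1]$ is the descent cosine, and $\pi_k$ measures the progress of step $k$. We have $A_k\ge0$, $\varsigma\le m_k\le2$ and $1\le\Lambda_k=m_k/(A_k+\varsigma)\lesssim1/\eta$.

The line search condition reads $c_k-A_k\ell_k\ge\mu\ell_k$. Since $\|F(\vartheta_k)\|\le f_k(1+\ell_k)$,

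$$\pi_k\ge\frac{\ell_k(c_k-A_k\ell_k)}{1+\ell_k}\ge\frac{\mu\ell_k^2}{1+\ell_k}. \tag{2.3}$$

Nonexpansiveness of $P_{\mathcal B}$ and $F$ gives

$$\|a_{k+1}-a_k\|\le2\pi_kf_k,\qquad |c_k'-c_k|\le\|g_{k+1}-g_k\|\le4\pi_k. \tag{2.4}$$

Finally, $F(\vartheta_k)^T(\vartheta_k-\bar a)\ge0$ yields the standard inequality [8, (4.6)]

$$\|a_{k+1}-\bar a\|^2\le\|a_k-\bar a\|^2-\phi(2-\phi)\pi_k^2f_k^2. \tag{2.5}$$

## 3. Estimates for a single iteration

Formula (2.1) can be written as $d_{k+1}=\theta_{k+1}f_{k+1}D_k$, where

$$D_k=-g_{k+1}+b_ke_k,\qquad b_k=\frac{g_{k+1}^T\bar v_k}{A_k+\varsigma}+\gamma\Lambda_k^2c_k'. \tag{3.1}$$

When the safeguard is not used, direct calculation gives

$$c_{k+1}=\frac{1+b_kc_k'}{\|D_k\|},\qquad c_{k+1}^2-c_k'^2=\frac{(1-c_k'^2)(1+2b_kc_k')}{\|D_k\|^2}. \tag{3.2}$$

**Lemma 3.1.** *Put $x_k=\Lambda_k|c_k'|$. There are $\kappa,\bar x\in(0,1]$, depending only on $\gamma$, such that the following hold.*

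(i) *If $x_k\le\bar x$, then $c_{k+1}\ge\kappa/\Lambda_k$.*

(ii) *If $\gamma\ge\frac14$, the safeguard is not used.*

(iii) *If $\gamma>\frac14$, then $c_{k+1}\ge\kappa(|c_k'|+1/\Lambda_k)$. If also $b_k\ge0$ and $0\le c_k'\le\frac12$, then $c_{k+1}^2\ge c_k'^2+\kappa/\Lambda_k^2$.*

(iv) *For every $\gamma>0$ and every $k$, we have $c_k\ell_k\gtrsim\min\{c_k^2,\eta\}$.*

*Proof.* By (3.1),

$$1+b_kc_k'\ge1-x_k+\gamma x_k^2,\qquad \|D_k\|\le\Lambda_k(2+\gamma x_k). \tag{3.3}$$

This gives (i). For $\gamma>\frac14$ we have $1-x+\gamma x^2\gtrsim1+x^2$, so (ii) and (iii) follow from (3.2). For $\gamma=\frac14$, the equality $1+b_kc_k'=0$ would require both $x_k=2$ and $g_{k+1}\parallel\bar v_k$. The latter forces $x_k=1$. This completes (ii).

We turn to (iv). If $\sigma_k<\beta$, rejection of $\sigma_k/\rho$ gives $\ell_k\ge\rho c_k/(1+\mu)$. If $\sigma_k=\beta$ and $d_k=-F_k$, then $\ell_k=\beta\ge1$. It remains to consider a step $k+1$ with $\sigma_{k+1}=\beta$ and $d_{k+1}=\pm\theta_{k+1}f_{k+1}D_k$.

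If $|1+b_kc_k'|\ge\frac12$, then $c_{k+1}\ell_{k+1}\ge\beta\theta_{k+1}/2\gtrsim\eta$. Otherwise $b_kc_k'<-\frac12$. Then (3.3) gives $x_k<1/\gamma$, and hence $|b_k|\ge\gamma\Lambda_k/2$. Also,

$$D_k=-(I+e_kw^T)g_{k+1},\qquad w=\gamma\Lambda_k^2e_k-\bar v_k/(A_k+\varsigma).$$

The inverse matrix $I-e_kw^T/(\gamma\Lambda_k^2)$ has norm at most $2+1/\gamma$, so $\|D_k\|\gtrsim1$. Together with $\|D_k\|\ge|b_k|-1$, this gives $\|D_k\|\gtrsim\Lambda_k$. Therefore $\ell_{k+1}\gtrsim1/(\eta\Lambda_k)\gtrsim1$. □

Fix $x_*=\min\{\bar x/2,\kappa^2/4\}$. Call step $k$ *regular* if $\Lambda_kc_k\ge x_*$, and *expanding* otherwise.

**Lemma 3.2.** *There is a constant $\delta_0>0$ with the following properties whenever $\pi_k\le\delta_0\eta$.*

(i) *If step $k$ is expanding, then $c_{k+1}\gtrsim\eta$ and $c_{k+1}\ge4c_k/\kappa$.*

(ii) *If step $k$ is regular, then $\ell_k\gtrsim c_k$, $c_k^2\lesssim\pi_k$, $A_k\ell_k\lesssim\pi_k$ and $c_k'\ge c_k/2$.*

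*Consequently, every regular step satisfies $\pi_k\gtrsim\min\{c_k^2,\eta\}$.*

*Proof.* For small $\delta_0$, (2.4) gives $\Lambda_k|c_k'-c_k|\le x_*/2$. This proves the last claim in (ii). It also gives $x_k\le\bar x$ at an expanding step, so (i) follows from Lemma 3.1(i).

At a regular step, $A_k\le2/\Lambda_k\le2c_k/x_*$. By (2.3), a small $\delta_0$ forces $\ell_k\le x_*/4$. Thus $A_k\ell_k\le c_k/2$, and (2.3) gives $c_k\ell_k\le4\pi_k$. In particular, $A_k\ell_k\lesssim\pi_k$. After decreasing $\delta_0$ again, Lemma 3.1(iv) forces $c_k^2<\eta$. Hence $c_k^2\lesssim c_k\ell_k\lesssim\pi_k$. □

## 4. Analysis of the scheme's iteration complexity

The first lemma compares two secants. It is a square-root estimate in the spirit of Glaeser's inequality [13]. Pairwise monotonicity and Lipschitz inequalities are known not to characterize the data of a Lipschitz monotone map [14], and auxiliary points have been used to strengthen them [15]. Our proof also uses an auxiliary point.

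**Lemma 4.1.** *Let $j,l$ be two steps, let $o\in\{-1,1\}$, and put $r=\min\{\|s_j\|,\|s_l\|\}$. Then*

$$\|v_l-ov_j\|^2\lesssim\frac{A_j\|s_j\|+A_l\|s_l\|+\|a_l-a_j\|}{r}+\|e_l-oe_j\|. \tag{4.1}$$

*Proof.* First consider three collinear points $-\alpha e$, $0$, $\alpha'e$, where $\|e\|=1$ and $\alpha,\alpha'>0$. Subtract a constant from $F$ so that $F(0)=0$. Write $F(-\alpha e)=-\alpha w$ and $F(\alpha'e)=\alpha'w'$. For every $z$, monotonicity gives

$$\alpha e^Tw+w^Tz+e^TF(z)+F(z)^Tz/\alpha\ge0,$$

$$\alpha'e^Tw'-w'^Tz-e^TF(z)+F(z)^Tz/\alpha'\ge0.$$

Add these inequalities, use $F(z)^Tz\le\|z\|^2$, and minimize over $z$. The result is

$$\|w-w'\|^2\le4(\alpha e^Tw+\alpha'e^Tw')\left(\frac1\alpha+\frac1{\alpha'}\right). \tag{4.2}$$

For $k\in\{j,l\}$, let $w_k=(F(a_k+re_k)-F_k)/r$. Split $[a_k,\vartheta_k]$ at distance $r$ from $a_k$. Then (4.2) and monotonicity give

$$\|v_k-w_k\|^2\le4A_k\|s_k\|/r,\qquad 0\le e_k^Tw_k\le A_k\|s_k\|/r. \tag{4.3}$$

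Put $\hat w=(F(a_j+roe_j)-F_j)/r$ and $\Delta=2\|a_l-a_j\|/r+\|e_l-oe_j\|$. Lipschitz continuity gives $\|\hat w-w_l\|\le\min\{2,\Delta\}$, so $\|\hat w-w_l\|^2\le2\Delta$.

If $o=1$, then $\hat w=w_j$ and (4.1) follows. If $o=-1$, apply (4.2) to $a_j-re_j$, $a_j$, $a_j+re_j$ to get

$$\|w_j+\hat w\|^2\le8(e_j^Tw_j-e_j^T\hat w)\le8(e_j^Tw_j+e_l^Tw_l+2\Delta).$$

Now (4.3) gives (4.1). □

For $\gamma>\frac14$, this forces the cosine to grow during any period of little progress.

**Lemma 4.2.** *Let $\gamma>\frac14$. There is a constant $\delta>0$ with the following property. Let step $j$ be regular, with $t/2<c_j\le t\le\eta^{2/3}$, and put $m=m_j$. If $i\ge j$ and*

$$\sum_{l=j}^i\pi_l\le\delta tm^2,\qquad \max_{j\le l\le i}\pi_l\le\delta\eta m, \tag{4.4}$$

*then $c_i^2\gtrsim(i-j)\eta^2/m^2$.*

*Proof.* The implied constants below do not depend on $\delta$, which is chosen last. Regularity gives

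$$m\ge\varsigma\Lambda_j\gtrsim\eta/t\ge\eta^{1/3}. \tag{4.5}$$

For small $\delta$, Lemma 3.2 applies throughout $[j,i]$ and gives $c_l\le\frac14$ for both types of step. By (2.4), we also have $c_l'\le\frac12$ and $f_j/2\le f_l\le2f_j$.

*Orientation.* Let $n_l$ be the normalized projection of $e_l$ onto $g_l^\perp$. Then $\|e_l-n_l\|\le2c_l$. For $l<i$ we have $b_l\ne0$, since $c_{l+1}<1$. By (3.1), $\operatorname{sign}(b_l)\,n_{l+1}$ is the normalized projection of $e_l$ onto $g_{l+1}^\perp$. By (2.4), it differs from $n_l$ by $O(\pi_l)$. With $o_l=\prod_{p=j}^{l-1}\operatorname{sign}b_p$, it follows that

$$\|e_l-o_le_j\|\lesssim\delta tm^2+c_j+c_l.$$

Suppose that step $l$ is regular and $c_l\ge\kappa t/8$. Lemma 3.2 and (4.5) give $c_j+c_l\lesssim\sqrt{\delta\eta m}\lesssim\sqrt\delta\,m^2$. In (4.1) we have $r\gtrsim tf_j$, and the numerator is $O(\delta tm^2f_j)$. Since $\varsigma\le m$, we obtain

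$$\|\bar v_l-o_l\bar v_j\|\lesssim\delta^{1/4}m,\qquad\text{and hence}\qquad m/2\le m_l\le2m. \tag{4.6}$$

Call a regular step with $b_l<0$ a *turn*. At a turn with $c_l\ge\kappa t/8$, (3.1) and $c_l'\ge c_l/2$ give $g_{l+1}^T\bar v_l<-\gamma x_*m_l/2$. By (2.4) and (4.6), a small $\delta$ then forces

$$o_l\,g_j^T\bar v_j<0. \tag{4.7}$$

A turn changes the sign $o_l$, and any other regular step preserves it. Hence two such turns must be separated by an expanding step.

*Growth.* Define

$$Z_l=\frac{t^2}4+\kappa_1(l-j)\frac{\eta^2}{m^2},\qquad V_l=\prod_{p=j}^{l-1}\left(1-\frac{64\pi_p}{\kappa t}\right).$$

By (4.5), we can choose the constant $\kappa_1>0$ so that $Z_{l+1}\le2Z_l$ and $\kappa_1\eta^2\le\kappa\varsigma^2/4$. For small $\delta$, we have $V_l\ge\frac12$. Set $\alpha_l=\kappa^2/8$ if some turn in $[j,l)$ is not followed by an expanding step in $[j,l)$. Set $\alpha_l=1$ otherwise. We claim that

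$$c_l^2\ge\alpha_lV_lZ_l,\qquad j\le l\le i. \tag{4.8}$$

This holds for $l=j$. Assume that it holds up to some $l<i$. Then $c_p\ge\kappa t/8$ for $j\le p\le l$, so (4.6) and (4.7) are available up to step $l$. There are three cases.

- Step $l$ is expanding. Then $c_{l+1}^2\ge16c_l^2/\kappa^2\ge2V_lZ_l\ge V_{l+1}Z_{l+1}$.
- Step $l$ is a turn. Then $\alpha_l=1$, because turns are separated by expanding steps. Lemma 3.1(iii) gives $c_{l+1}^2\ge\kappa^2c_l^2/4\ge(\kappa^2/8)V_{l+1}Z_{l+1}$.
- Step $l$ is regular and $b_l>0$. Then $\alpha_{l+1}=\alpha_l$, and $\Lambda_l\le2m/\varsigma$ by (4.6). Lemma 3.1(iii) and (2.4) give
$$c_{l+1}^2\ge c_l^2\left(1-\frac{64\pi_l}{\kappa t}\right)+\kappa_1\frac{\eta^2}{m^2}\ge\alpha_lV_{l+1}Z_{l+1}.$$

This proves (4.8) and the lemma. □

**Theorem 4.3.** *Fix the parameters of Algorithm 1, with $\phi\in(0,2)$. For all sufficiently large $L$ and all $LR/\varepsilon\ge1$,*

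$$N(L,R,\varepsilon)\lesssim L^6R^2/\varepsilon^2.$$

*If $\gamma>\frac14$, then $N(L,R,\varepsilon)\lesssim L^{14/3}R^2/\varepsilon^2$.*

*Proof.* Suppose that the algorithm reaches Step 2 of iteration $N$. Put $S_1=\sum_{k<N}\pi_k$ and $S_2=\sum_{k<N}\pi_k^2$. In terms of the original tolerance, (2.5) gives

$$S_2\lesssim(LR/\varepsilon)^2. \tag{4.9}$$

*Arbitrary $\gamma>0$.* Split the steps into blocks. Each block consists of $J\ge0$ expanding steps with $\pi_k\le\delta_0\eta$, followed by one step of another kind. The last block may lack its final step. Lemma 3.2(i) gives $J\lesssim\log(1/\eta)$.

The final step of a block either has $\pi_k>\delta_0\eta$, or is regular with $c_k\gtrsim2^J\eta$. In both cases $\pi_k\gtrsim\min\{4^J\eta^2,\eta\}$, so $\pi_k^2\gtrsim(J+1)\eta^4$. Therefore $N\lesssim\eta^{-4}S_2+\log(1/\eta)$. With (4.9), this proves the first bound.

*The case $\gamma>\frac14$.* We first count the regular steps with $t/2<c_k\le t$, where $t\le\eta^{2/3}$. Start at the first such step $j$. End a window at the first $i\ge j$ for which (4.4) fails, or at $N-1$ if there is none. Repeat from the next such step after the window.

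By Lemma 4.2 and (4.5), a window contains $O(t^2m_j^2/\eta^2)$ of the steps being counted. If (4.4) fails at its end, then

$$\frac{t^2m_j^2}{\eta^2}\lesssim\frac t{\eta^2}\sum_{l=j}^i\pi_l+\frac{t^2}{\eta^4}\sum_{l=j}^i\pi_l^2.$$

The windows are disjoint, and at most one ends without failure. So the count is $O(t\eta^{-2}S_1+t^2\eta^{-4}S_2+t^2\eta^{-2})$.

Sum this over $t=2^{-p}\eta^{2/3}$, $p\ge0$. Every remaining regular step has $c_k>\eta^{2/3}$, and hence $\pi_k\gtrsim\eta^{4/3}$. The number of regular steps therefore satisfies

$$N_{\rm reg}\lesssim\eta^{-4/3}S_1+\eta^{-8/3}S_2+\eta^{-2/3}. \tag{4.10}$$

By Lemma 3.1(iii), the ratio $c_{k+1}/c_k$ is at least $4$ at an expanding step. It is at least $\kappa/2$ at a regular step with $\pi_k\le\delta_0\eta$, and it is $\gtrsim\eta$ at every step. Since $c_N\le1=c_0$, taking logarithms gives

$$N-N_{\rm reg}\lesssim N_{\rm reg}+\eta^{-2}\log(1/\eta)\,S_2.$$

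Thus $N$ also satisfies the bound in (4.10). Using $S_1\le\sqrt{NS_2}$, we get $N\lesssim\eta^{-8/3}S_2+\eta^{-2/3}$. Now apply (4.9). □

## 5. Examples attaining the bounds

In this section, the factor $\eta$ in (2.2) is a small member of the original set $\{\beta\rho^j\}$. The rescaled trial steps then include any fixed integer power of $\rho$. A second small parameter $\omega>0$ controls the initial distance. All estimates are uniform in $\omega$.

We identify $\mathbb R^2$ with $\mathbb C$ and write $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$ and $t_+=\max\{t,0\}$. A *wall* is a monotone term $(n^T(a-a^*))_+\,n$. Walls are used to reject long trial steps. By monotonicity, if $F(a+\sigma d)^Td>0$, then $\sigma$ and all larger trial steps are rejected.

### 5.1. Parameters at or below one quarter

The next lemma is a globally Lipschitz version of the homogenization of Andersen and Ye [16].

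**Lemma 5.1.** *Let $\Phi:\mathbb C\to\mathbb C$ be monotone and Lipschitz, with $\Phi(0)=1$. Let $\varrho\ge1$ and $0<\omega\le1$. There is a monotone map $F^0$ on $\mathbb R\times\mathbb C$ with $F^0(0)=0$ and*

$$F^0(h,z)=\big(-\omega\langle\Phi(z/f),z\rangle,\ f\,\Phi(z/f)\big)\quad\text{when } f=\omega h>0,\ |z|\le\varrho f. \tag{5.1}$$

*Its Lipschitz constant is bounded in terms of $\varrho$ and that of $\Phi$.*

*Proof.* For $f>0$, let $H(f,z)=(-\langle\Phi(z/f),z\rangle,f\Phi(z/f))$. This map is monotone, because

$$\big(H(f,z)-H(f',z')\big)^T(f-f',z-z')=ff'\left\langle\Phi\Big(\frac zf\Big)-\Phi\Big(\frac{z'}{f'}\Big),\frac zf-\frac{z'}{f'}\right\rangle.$$

Multiply $H$ by a Lipschitz function of $|z|/f$ that equals one on $[0,3\varrho]$ and zero on $[4\varrho,\infty)$. Extend the product by zero. The resulting map $\tilde H$ is positively homogeneous and globally Lipschitz.

Let $G$ be the sum of the squared distances to the two cones $\{|z|\le\alpha f\}$, $\alpha\in\{\varrho,2\varrho\}$. It is convex with Lipschitz gradient. On the region $3\varrho f\le|z|\le4\varrho f$, its Hessian form is

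$$\sum_{\alpha}\frac2{1+\alpha^2}\left[(\dot z_{\rm rad}-\alpha\dot f)^2+\Big(1-\frac{\alpha f}{|z|}\Big)\dot z_{\rm tan}^2\right],$$

which is uniformly positive definite. For a large constant $C$, the Jacobian of $\hat H=\tilde H+C\nabla G$ therefore has positive semidefinite symmetric part almost everywhere. Hence $\hat H$ is monotone. Take $F^0(a)=Q\hat H(Qa)$, where $Q=\operatorname{diag}(\omega,1,1)$. □

**Proposition 5.2.** *Let $0<\gamma\le\frac14$ and $1<\phi<2$. For all small $\eta$ and $\omega$, there is a monotone problem in $\mathbb R^3$ with Lipschitz constant $O(1)$, solution $0$ and $\|a_0\|\lesssim1/\omega$, on which $\|F(a_k)\|$ and $\|F(\vartheta_k)\|$ exceed $\frac12$ for $\gtrsim\eta^{-4}\omega^{-2}$ iterations. The safeguard is never used.*

*Proof.* We build a planar map $\Phi$ that rotates in opposite senses at two scales, and lift it by Lemma 5.1. After the first iteration, the iterates stay on the axis $z=0$, where the residual is $(0,\omega h)$. The trial points alternate between the two scales.

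*(a) The direction map.* Put $e(c)=-c+i\sqrt{1-c^2}$. Suppose that $g_{k+1}=(0,1)$ and that $(s_k,y_k)$ is a nonzero multiple of the pair

$$\big(0,e(c)\big),\qquad\big(v,(A+i\lambda)e(c)\big),$$

or of its complex conjugate. Put $p=\lambda/(A+\varsigma)$ and $q=v/(A+\varsigma)$. By (3.1), the next direction is a positive multiple of $-1+be(c)$, or of its conjugate. Here $b$ and the new cosine are

$$b=-c-p\sqrt{1-c^2}+\gamma(1+p^2+q^2)c,\qquad \Gamma(c,p,q)=\frac{1+bc}{\sqrt{1+2bc+b^2}}.$$

If $b<0$, the direction passes to the opposite half-plane. Since $\gamma\le\frac14$,

$$1+bc\le\Big(\sqrt{1-c^2}-\frac{cp}2\Big)^2+\frac{c^2(1+q^2)}4.$$

For bounded $q$ and small $c>0$, it follows that

$$cp=2\sqrt{1-c^2}\quad\Longrightarrow\quad\Gamma(c,p,q)\le\tfrac12(1+q^2)c^3, \tag{5.2}$$

because the denominator of $\Gamma$ is then at least $|b|-1\ge1/(2c)$.

*(b) Constants.* Choose an integer power $\sigma_0\ge3$ of $\rho$, and then $M\ge2$, such that

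$$\sigma_0(\rho^{-1}-1)>1,\qquad \frac{\phi\sigma_0^2\lambda^2}{1+\sigma_0^2\lambda^2}\ge\frac{1+\phi}2\ \ \text{for }\lambda\ge\tfrac23,\qquad(\phi-1)M^2\ge66. \tag{5.3}$$

Part (d) supplies a constant $C_1\ge1$ depending only on $\sigma_0$ and $M$. Put

$$\alpha=109(1+C_1^2)\varsigma^3,\qquad r=\alpha/\mu\asymp\eta^2.$$

*(c) A cycle with cosines $\varsigma$ and $\alpha$.* Uniformly for $p\in[1/(2\varsigma),2/\varsigma]$, we have $\Gamma(\alpha,p,\omega\alpha/\varsigma)=(1+o(1))/p$ as $\eta\to0$, with $b<0$. Hence there is $\lambda_2=1+o(1)$ such that

$$\Gamma(\alpha,\lambda_2/\varsigma,\omega\alpha/\varsigma)=\varsigma. \tag{5.4}$$

The direction produced by this update has $\|d_{k+1}\|/f_{k+1}=(2/\gamma+o(1))\varsigma$. Let $\ell$ be $\sigma$ times this ratio. Here $\sigma$ is a fixed integer power of $\rho$, large enough that

$$\varsigma\ell\ge144r,\qquad(\rho^{-1}-1)\ell>\varsigma. \tag{5.5}$$

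Thus $\ell\asymp\eta$. Put $q_1=\omega(1-\ell)/2$. We have $\Gamma(\varsigma,0,q_1)=1-o(1)$. By (5.2) and continuity, some $p_1\in(0,2/\varsigma)$ satisfies

$$\Gamma(\varsigma,p_1,q_1)=\alpha. \tag{5.6}$$

Since $\alpha<\varsigma$, the second identity in (3.2) gives $b\varsigma<-\frac12$ here. So $b<0$ and $p_1\varsigma\ge\frac13$. Put $\lambda_1=2\varsigma p_1\in[\frac23,4]$.

*(d) Data for the first iteration.* For $0\le c\le6\varsigma$, define

$$z_0=\frac{Me(c)-1}{\varsigma+i\lambda_1},\qquad z_*=z_0-\sigma_0Me(c),\qquad q_0(c)=\frac{\omega\,(E(z_*)-E(z_0))}{2\varsigma\sigma_0M},$$

where $E(z)=\operatorname{Re}z+\varsigma|z|^2$. We have $\operatorname{Re}(z_*-z_0)=\sigma_0Mc$ and $|z_0|\le\frac32(M+1)$. Hence $|q_0(c)|\le C_1$ for a constant $C_1$ of the kind required in (b).

At $c=0$, we have $\Gamma(c,p_1,q_0(c))\ge\varsigma/3>\alpha$. The solution of $cp_1=2\sqrt{1-c^2}$ is at most $6\varsigma$, and there (5.2) gives $\Gamma<\alpha$. So we can fix $\tilde c\in(0,6\varsigma)$ with

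$$\Gamma(\tilde c,p_1,q_0(\tilde c))=\alpha. \tag{5.7}$$

Again $b<0$. Indeed, $b\ge0$ would give $\tilde c\le\alpha$ by (3.2), and then $b=-(1+o(1))p_1$, a contradiction.

From now on $z_0$ and $z_*$ refer to $c=\tilde c$, and $\tilde e=e(\tilde c)$. Note that

$$z_0=(M+i)/\lambda_1+O(\eta),\qquad z_*=z_0-i\sigma_0M+O(\eta). \tag{5.8}$$

*(e) The problem.* Let $\lambda(t)$ equal $-\lambda_2$ on $[0,2r]$ and $\lambda_1$ on $[3r,\infty)$, and be affine in between. Let $\psi$ be the continuous piecewise affine function that vanishes on $[0,r]$, has slope $36$ on $[r,3r]$, is affine on $[3r,\ell/2]$, and equals $\varsigma t$ for $t\ge\ell/2$. It is nondecreasing by (5.5). Set

$$\Psi(z)=i\lambda(|z|)z+\psi(|z|)z/|z|,\qquad\Psi(0)=0.$$

The first term has skew Jacobian outside $2r\le|z|\le3r$. On that annulus, the symmetric part of its Jacobian is at least $-18I$. The second term has symmetric Jacobian with eigenvalues $\psi'$ and $\psi/|z|$. These lie in $[0,36]$, and are at least $18$ on the annulus. Thus $\Psi$ is monotone with Lipschitz constant $O(1)$.

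Add two walls to obtain

$$\Phi(z)=1+\Psi(z)+\langle i-1,z-\ell e(\varsigma)\rangle_+\,(i-1)+\langle-\tilde e,z-z_*\rangle_+\,(-\tilde e).$$

By (5.8), both walls vanish on $|z|\le r$ and at the three points $\ell e(\varsigma)$, $z_0$, $z_*$. So $\Phi(z)=1-i\lambda_2z$ on $|z|\le r$, and $\Phi(z)=1+(\varsigma+i\lambda_1)z$ at those three points.

Apply Lemma 5.1 with $\varrho=2(M+1)+\sigma_0M/\rho$. Define

$$h_1=1/\omega-\omega E(z_0),\qquad F(h,z)=F^0(h,z)+((h-h_1)_+,0),$$

$$a_0=(1/\omega,z_0),\qquad \mathcal B=\operatorname{conv}\{0,(h_1,0),a_0\}.$$

Then $F$ is monotone with Lipschitz constant $O(1)$, and $F(0)=0$.

*(f) The first iteration.* We have $F(a_0)=(0,M\tilde e)$. The second wall and (5.3) reject $\sigma_0/\rho$. The step $\sigma_0$ is accepted, since $(\varsigma+\mu)\sigma_0\le1$. Hence $\vartheta_0=(1/\omega,z_*)$ and

$$F(\vartheta_0)=\big(O(\omega\eta),\ M(i+\sigma_0\lambda_1)+O(\eta)\big),\qquad\tau_0=\frac{\sigma_0}{1+\sigma_0^2\lambda_1^2}+O(\eta).$$

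Write $a_0-\phi\tau_0F(\vartheta_0)-(h_1,0)=(n_h,n_z)$. Then $n_h=\omega(E(z_0)+O(\eta))>0$. By (5.3) and (5.8),

$$\langle n_z,z_0\rangle\le\lambda_1^{-2}\big(1-\tfrac12(\phi-1)M^2\big)+O(\eta)\le-1.$$

For small $\omega$, the vector $(n_h,n_z)$ thus has negative inner product with both edges of $\mathcal B$ leaving $(h_1,0)$. So $a_1=(h_1,0)$. By (5.7), $d_1$ lies in the lower half-plane and has cosine $\alpha$.

*(g) Later iterations.* Suppose that $a_k=(h_k,0)$ with $0<h_k\le h_1$. Then $f_k=\omega h_k$.

If $d_k$ lies in the lower half-plane with cosine $\alpha$, the line search gives $\ell_k\le\alpha/\mu=r$. The secant data in (a) are then $A=0$, $\lambda=\lambda_2$ and $v=\omega\alpha$, as in (5.4).

If $d_k$ is the direction produced by (5.4), the first wall and (5.5) reject $\sigma/\rho$. The step $\sigma$ is accepted, since $\varsigma-\varsigma\ell\ge\mu\ell$. So $\ell_k=\ell$. The secant data are $A=\varsigma$, $\lambda=\lambda_1$ and $v=\omega\varsigma(1-\ell)$, as in (5.6).

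In both cases the planar part of $F(\vartheta_k)$ is $f_k(1+O(\eta))$, and $\pi_k\lesssim c_k\ell_k\lesssim\eta^2$. This planar part has positive inner product with $z_0$, so the projection returns to the axis. Formula (5.1) gives

$$h_{k+1}=h_k(1-\phi\omega^2\pi_k^2).$$

By induction, the two cases alternate, and all cosines are positive. Finally, $f_1=1-O(\omega^2)$ and $f_{k+1}/f_k=1-O(\omega^2\eta^4)$. This proves the proposition. □

### 5.2. Parameters above one quarter

Here the slow orbit is a spiral. Rotation of the residual cancels the growth of the cosine.

**Proposition 5.3.** *Let $\gamma>\frac14$ and $1<\phi<2$. For all small $\eta$ and $\omega$, there is a piecewise linear monotone problem in $\mathbb R^5$ with Lipschitz constant $O(1)$, solution $0$ and $\|a_0\|\lesssim1/\omega$, on which $\|F(a_k)\|$ and $\|F(\vartheta_k)\|$ exceed $\frac12$ for $\gtrsim\eta^{-8/3}\omega^{-2}$ iterations.*

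*Proof.* Put $u=\varsigma^{2/3}$ and $\chi=(2-\phi)^{-1/2}>1$. On $\mathbb C\times\mathbb R^3$, define

$$K(z,h,w,x)=\lambda(iz,\ u\omega x,\ \chi x,\ -u\omega h-\chi w),\qquad\mathcal B=\{x=0,\ w\ge0\}.$$

The map $K$ is skew. We seek positive numbers $\lambda,X,Y,V,H$ for which

$$a=(1,H/\omega,0,0),\qquad s=(\xi,0,0,uV),\qquad\xi=u(X-iuY),$$

generate a self-similar run with step size one.

*(a) Equations for the spiral.* We have $-(Ka)^Ts=\lambda u^2(Y+HV)$. Define

$$T=\frac{\phi\lambda^2(Y+HV)}{\|K(a+s)\|^2},\qquad\zeta=1-iu^2T(1+\xi),\qquad q=1-u^4\omega^2TV/H.$$

Let $U(z,h,w,x)=(\zeta z,qh,qw,qx)$. Step 3, applied to $K$ with trial point $a+s$, sends $a$ to $Ua$.

Write the next direction (2.1) as $-\theta KUa+rs$, and put $P=\lambda\theta/u^3$. We require that this direction equal $Us$, and that $U$ be a similarity. These requirements read

$$|\zeta|^2=q^2,\qquad\zeta(1+iu^3P/\xi)=q(1-u^3PH/V)=r. \tag{5.9}$$

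To start the run with $d_0=-F_0$, we also require

$$\operatorname{Im}(\bar\zeta\xi\varpi)=0,\qquad\varpi=\phi\tau+i(\lambda^{-1}-\phi\tau\lambda),\qquad\tau=\frac{\|s\|^2}{\|s\|^2+\|Ks\|^2}. \tag{5.10}$$

Together, (5.9) and (5.10) are five real equations in five unknowns.

*(b) Solvability.* Put $S=X^2+V^2$ and $S'=X^2+\chi^2V^2$. Since $\Lambda^2=1+\|Ks\|^2/(u^3\|s\|^2)$, as $u\to0$ we have

$$T\to\phi(Y+HV),\qquad P\to\frac{2S}{\gamma\lambda S'},\qquad\tau\to\frac S{S+\lambda^2S'}.$$

Also, $(KUa)^TKs=O(u)$ and $(KUa)^Ts=-\lambda u^2(Y+HV)+O(u^3)$. Therefore

$$r=2\lambda(Y+HV)/S+O(u^{1/2}).$$

The remaining expansions are

$$|\zeta|^2=1+u^4(T^2-2TY)+O(u^5),$$

$$\operatorname{Im}\big[\zeta(1+iu^3P/\xi)\big]=u^2(P/X-T)+O(u^3),$$

$$\operatorname{Re}\big[\zeta(1+iu^3P/\xi)\big]=1-u^3PY/X^2+O(u^4).$$

Divide the modulus equation in (5.9) by $u^4$. Divide the imaginary and real parts of the middle equation by $u^2$ and $u^3$, respectively. Divide (5.10) by $u$. All five equations then extend smoothly in $(\sqrt u,\omega)$ and the unknowns to $u=\omega=0$. There they reduce to

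$$T=2Y,\quad P=XT,\quad YV=HX^2,\quad2\lambda(Y+HV)=S,\quad\phi\tau\lambda^2=1.$$

Use the coordinates $\alpha_1=HX^2/(YV)$, $\alpha_2=V^2/X^2$, $\lambda$, $\alpha_3=Y/X^2$ and $X$. Up to order and nonzero factors, the limiting equations become

$$\alpha_1=1,\qquad\phi(1+\alpha_1\alpha_2)=2,\qquad\lambda^2\Big(\phi-\frac{1+\chi^2\alpha_2}{1+\alpha_2}\Big)=1,$$

$$2\lambda\alpha_3(1+\alpha_1\alpha_2)=1+\alpha_2,\qquad\gamma\phi\lambda\alpha_3(1+\alpha_1\alpha_2)(1+\chi^2\alpha_2)X^3=2(1+\alpha_2).$$

They have the positive solution

$$\alpha_1=1,\quad\alpha_2=\frac{2-\phi}\phi,\quad\lambda^2=\frac2{\phi-1},\quad\alpha_3=\frac1{2\lambda},\quad X^3=\frac4{\gamma(1+\phi)}.$$

At this solution the Jacobian is triangular with nonzero diagonal. The implicit function theorem gives nearby solutions of (5.9)–(5.10) for all small $u$ and $\omega$.

*(c) The initial point.* By (5.10), there is a positive $M\asymp1/u$ with $M\xi\varpi=\zeta$. Put $a_0=(iM\xi/\lambda,h_0,w_0,0)$, where

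$$h_0=qH/\omega+\phi\tau M\lambda u^2\omega V,\qquad w_0=(MuV/\lambda-u\omega h_0)/\chi.$$

Then $w_0\asymp1$, $a_0\in\mathcal B$, $\|a_0\|\lesssim1/\omega$ and $Ka_0=-Ms$.

A step of size one gives $s_0=Ms$, $K\vartheta_0=M(Ks-s)$ and $\tau_0=\tau$. The $z$ and $h$ coordinates of $a_0-\phi\tau K\vartheta_0$ are $\zeta$ and $qH/\omega$. Its $w$ coordinate is at most

$$\frac{MuV}{\lambda\chi}(1-\phi\tau\lambda^2\chi^2),$$

which is negative because $\phi\tau\lambda^2$ is close to one and $\chi>1$. Hence $a_1=Ua$. Since $(s_0,y_0)=M(s,Ks)$, we also get $d_1=Us$.

The similarity $U$ commutes with $K$ and preserves $\mathcal B$. So, if all step sizes equal one, then $a_k=U^ka$ and $s_k=U^ks$ for all $k\ge1$.

*(d) The line search.* Let $n=(0,-u\omega V/H,-n_3,1)$, where $n_3$ is chosen so that $n^T\vartheta_0=0$. Then $\|n\|\lesssim1$. For every $k\ge0$,

$$n^T\vartheta_k=0,\qquad n^Ts_k\asymp\|s_k\|,\qquad-(Ka_k)^Ts_k\asymp\|s_k\|^2.$$

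Define $F(b)=Kb+W(n^Tb)_+\,n$, with a large constant $W$. This map is monotone and agrees with $K$ at every $a_k$ and $\vartheta_k$. Moreover,

$$F(a_k+s_k/\rho)^Ts_k=(Ka_k)^Ts_k+W(\rho^{-1}-1)(n^Ts_k)^2>0.$$

All trial steps greater than one are therefore rejected. The step size one is accepted because $\mu$ is small. Thus Algorithm 1 follows the spiral.

Both residuals at iteration $k$ are at least $q^k$. For $k\ge1$ this follows from their $z$ coordinates, since $\lambda>1$. For $k=0$ it follows because $M|\xi|$ is close to $\lambda^2$. Finally, $1-q\asymp u^4\omega^2\asymp\eta^{8/3}\omega^2$. □

**Theorem 5.4.** *Fix the parameters of Algorithm 1, with $\phi\in(1,2)$. Then (1.3) holds whenever $L$ and $LR/\varepsilon$ are sufficiently large. The lower bounds do not depend on how non-descent directions are treated.*

*Proof.* The upper bounds are Theorem 4.3. Let $C$ bound the Lipschitz constant and $\omega\|a_0\|$ in the relevant proposition. Take the smallest $\eta\in\{\beta\rho^j\}$ with $\eta\ge C/L$, and put $\omega=2C\eta\varepsilon/R$. Then $\eta\asymp1/L$ and $\omega\asymp\varepsilon/(LR)$ are both small.

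Let $(F,\mathcal B,a_0)$ be the corresponding example, and put $t=2\eta\varepsilon$. Run Algorithm 1, with its original parameters, on the map $b\mapsto(t/\eta)F(b/t)$ over $t\mathcal B$, starting from $ta_0$. This map is monotone and $L$-Lipschitz, and $\|ta_0\|\le R$. By (2.2), the iterates are $ta_k$ and the residuals are multiplied by $2\varepsilon$.

The stopping index is therefore $\gtrsim\eta^{-4}\omega^{-2}\asymp L^6R^2/\varepsilon^2$ when $\gamma\le\frac14$. It is $\gtrsim\eta^{-8/3}\omega^{-2}\asymp L^{14/3}R^2/\varepsilon^2$ when $\gamma>\frac14$. Neither example uses the safeguard. □

## 6. Concluding remarks

The convergence theorem for NHZIS extends from $\gamma\in(\frac14,2)$ to all $\gamma\ge\frac14$, and with a safeguard to all $\gamma>0$. For the over-relaxed scheme, $\frac14$ is the only value of $\gamma$ at which the worst-case order changes. At $\gamma=\frac14$ itself every direction is still a descent direction, yet the exponent of $L$ is already $6$.

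No fixed choice of the parameters with $\phi\in(1,2)$ brings the exponent below $14/3$. By contrast, the same line search and projection with $d_k=-F_k$ give $\ell_k\gtrsim1$. Then (2.3) and (2.5) bound the iteration count by $O(L^4R^2/\varepsilon^2)$. In the worst case, the HZ correction therefore slows the scheme by a power of $L$.

These results are asymptotic in $L$ with the parameters held fixed, and they make no claim about typical test problems. The lower bounds use a constraint, and they use $\phi>1$ to enter the slow orbit in one iteration. Whether the same orders are attained for $\phi\le1$, or for $\mathcal B=\mathbb R^n$, is not settled here.
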